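# A sharp decay-rate threshold for gain operators with subadditive aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be the gain operator of an infinite network with subadditive aggregation functions, for instance sums, and let $\theta>1$. Suppose that $\theta\Gamma$ induces a uniformly globally asymptotically stable system whose trajectories stay below a fixed multiple of their initial norm. Put $m=\lceil\theta\rceil-1$. We prove that $\Gamma$ has a path of strict decay if $\theta\Gamma$ halves the ball of radius $R$ in $o((\log R)^m)$ steps. We also construct a sum-type network of bounded in-degree for which $O((\log R)^m)$ steps suffice, but which is not input-to-state stable. The critical exponent is thus an integer that jumps whenever the margin $\theta$ passes an integer. Both results extend to nonlinear overshoot bounds, with a correspondingly modified logarithm.

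## 1. Introduction

Small-gain theorems derive input-to-state stability (ISS) of a network from the gains between its subsystems. These gains are collected in a monotone operator $\Gamma$, which for an infinite network acts on the cone $\ell_\infty^+$. An ISS Lyapunov function for the network is then assembled along a path of strict decay for $\Gamma$. One would like to infer the existence of such a path from the behavior of the iterates of an enlarged gain operator.

Uniform global asymptotic stability (UGAS) of an enlarged operator is known to be the right condition for finite networks [1, 8], for max-type operators [4, 3], and for homogeneous subadditive operators [7]. For general operators, including sum-type operators with nonlinear gains, Kawan and Zamani [5] obtain a path under further hypotheses. The main ones are a monotone bounded invertibility (MBI) property, modeled on [6], and the existence of a Lipschitz selection of certain fixed point sets.

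For subadditive aggregation and bounded in-degree, they derive the MBI property from uniform global exponential stability (UGES) of an enlarged operator [5, Prop. 4.9]. They regard exponential stability as too strong a requirement, and they expect that the enlargement can be omitted [5, Rem. 4.10]. Kawan [3] later showed that UGAS and a maximum version of the MBI property, for an enlarged operator, are necessary for a path. From the latter property he constructed paths that may lack norm continuity. For uniformly continuous operators, he also gave conditions under which this property follows from UGAS.

In this paper, we determine how far exponential stability can be relaxed when the enlarged operator is $\theta\Gamma$ with $\theta>1$. UGES of $\theta\Gamma$ amounts to two requirements:

- The overshoot is linear: $\|(\theta\Gamma)^k(s)\|\le M\|s\|$.
- The number $\tau(R)$ of steps needed to halve the ball of radius $R$ is bounded in $R$.

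We keep the first requirement and let $\tau(R)$ be finite but grow with $R$. Our main result shows that, for subadditive aggregation,
$$
\tau(R)=o\big((\log R)^{\lceil\theta\rceil-1}\big)\qquad(R\to\infty)
$$
implies both the MBI property and the existence of a path of strict decay. No selection and no degree bound are needed. If $o$ is replaced by $O$, even with an arbitrarily small constant, the network need not be ISS. So no small-gain theorem, whatever its proof, holds under this weaker rate condition.

The critical halving time is therefore $\log R$ for $1<\theta\le2$, it is $(\log R)^2$ for $2<\theta\le3$, and so on. To our knowledge, this dependence on the margin has not been observed before. The same arguments show that the worst MBI gain under UGES with time constant $n$ is $\exp(\Theta(n^{1/m}))$, where $m=\lceil\theta\rceil-1$ and the overshoot constant is fixed and sufficiently large. They also refute the expectation in [5, Rem. 4.10].

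Section 2 fixes the setting. Section 3 estimates the effect of a constant input on the iterates of $\Gamma$, and Section 4 turns this estimate into a path. Section 5 contains the matching examples and the main result (Theorem 5.3).

## 2. Preliminaries

**Notation.** We write $\ell_\infty^+$ for the bounded nonnegative vectors over a finite or countable index set, with the supremum norm $\|\cdot\|$ and the componentwise order. The componentwise maximum is $\oplus$, and $\mathbf 1$ is the all-ones vector. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ have their usual meaning, and $r^+=\max\{r,0\}$. Powers of maps are iterates, and scalar functions act on vectors componentwise.

**Gain operators.** As in [5], a gain operator is a well-defined continuous map $\Gamma:\ell_\infty^+\to\ell_\infty^+$ of the form
$$
\Gamma_i(s)=\mu_i\big([\gamma_{ij}(s_j)]_j\big).
$$
Here $\gamma_{ij}\in\mathcal K\cup\{0\}$ vanishes for $j$ outside a finite set $I_i\not\ni i$. The monotone aggregation functions (MAFs) $\mu_i$ are monotone, vanish at $0$, and are finite and continuous on the vectors supported in any given finite set. If each $\mu_i$ is the sum, $\Gamma$ is of *sum type*.

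If the MAFs are subadditive, then
$$
\Gamma(s\oplus s')\le\Gamma(s)+\Gamma(s'),\tag{2.1}
$$
because $\gamma_{ij}(\max\{r,r'\})\le\gamma_{ij}(r)+\gamma_{ij}(r')$. The operator $\Gamma$ itself need not be subadditive. For a number $b\ge0$, we denote the operator $s\mapsto\Gamma(s)+b\mathbf 1$ by $\Gamma+b$.

A *point of decay* is a vector $s\ne0$ with $\Gamma(s)\le s$. The operator has the *MBI property* if, for some $\xi\in\mathcal K_\infty$, the inequality $s\le\Gamma(s)+b\mathbf 1$ implies $\|s\|\le\xi(b)$. The weaker *$\oplus$-MBI property* uses $s\le\Gamma(s)\oplus b\mathbf 1$ instead. Under either property, with $\hat\Gamma(s)=s\oplus\Gamma(s)$, the vector
$$
\sigma_*(r)=\bigoplus_{k\ge0}\hat\Gamma^k(r\mathbf 1)
$$
is a point of decay above $r\mathbf 1$ for each $r>0$ [5, Props. 3.5 and 3.11].

**Definition 2.1.** A map $\sigma:\mathbb R_+\to\ell_\infty^+$ is a *path of strict decay* for $\Gamma$ if:

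- (P1) $(\mathrm{id}+\rho)(\Gamma(\sigma(r)))\le\sigma(r)$ for some $\rho\in\mathcal K_\infty$ and all $r$.
- (P2) $\sigma_{\min}\le\sigma_i\le\sigma_{\max}$ for some $\sigma_{\min},\sigma_{\max}\in\mathcal K_\infty$ and all $i$.
- (P3) Each $\sigma_i$ belongs to $\mathcal K_\infty$.
- (P4) On each compact interval in $(0,\infty)$, the functions $\sigma_i^{-1}$ are bi-Lipschitz with constants independent of $i$.

**Infinite networks.** Consider a well-posed network $\dot x_i=f_i(x_i,(x_j)_{j\in I_i},u_i)$ with supremum norms on states and inputs. We say that it *has gain operator $\Gamma$* if there are functions $V_i$, of class $C^1$ away from $0$, such that
$$
V_i(x_i)>\max\big\{\Gamma_i([V_j(x_j)]_j),\gamma(|u_i|)\big\}\ \Longrightarrow\ \nabla V_i\cdot f_i\le-\alpha(V_i(x_i)).\tag{2.2}
$$
Here $\gamma\in\mathcal K$ and the continuous positive definite function $\alpha$ do not depend on $i$. The $V_i$ must also have common upper and lower $\mathcal K_\infty$-bounds and common Lipschitz constants on bounded sets.

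By [5, Thm. 2.8], such a network is ISS if $\Gamma$ has a path of strict decay. In our examples we use only that, in an ISS network, every solution with bounded input is global and bounded.

**Overshoot and halving time.** A monotone operator $T$ on $\ell_\infty^+$ is called *UGAS* if $\|T^k(s)\|\le\beta(\|s\|,k)$ for some $\beta\in\mathcal{KL}$. It is *UGES* if one can take $\beta(r,k)=M\lambda^kr$ with $\lambda<1$.

**Definition 2.2.** A *scale function* is a function $\psi\in\mathcal K_\infty$ with $\psi\ge2\,\mathrm{id}$. Its *logarithm* is
$$
L_\psi(R)=\min\{j\ge1:\psi^j(1)\ge R\}.
$$
The operator $T$ has *$\psi$-bounded overshoot* if there is $p\in\mathbb N$ with
$$
\|T^k(s)\|\le\psi^p(\|s\|)\quad\text{for all }s\in\ell_\infty^+,\ k\ge0.\tag{2.3}
$$
Its *halving time* at $R>0$ is
$$
\tau_T(R)=\inf\{k\ge1:\|T^k(R\mathbf 1)\|\le R/2\}.
$$

For $\psi=2\,\mathrm{id}$, condition (2.3) means linear overshoot, and $L_\psi(R)=\lceil\log_2R\rceil$ for $R>1$. For $\psi(r)=\max\{2r,r^2\}$, the function $L_\psi$ grows like $\log\log R$.

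Every UGAS operator has finite halving times and satisfies (2.3) with $\psi=\max\{2\,\mathrm{id},\beta(\cdot,0)\}$. Conversely, assume (2.3) and $\tau_T<\infty$. After $\tau_T(R)+\dots+\tau_T(2^{1-j}R)$ steps, all trajectories from the ball of radius $R$ have norm at most $2^{-j}R$, and from then on at most $\psi^p(2^{-j}R)$. This gives uniform global stability and uniform global attractivity, and hence UGAS (see [3, Sec. 2.1]). The same argument shows that
$$
\sup_k\|T^k(s)\|\le M\|s\|\text{ for all }s,\quad\tau_T\le n
\quad\Longrightarrow\quad\|T^k(s)\|\le2M\,2^{-k/n}\|s\|.\tag{2.4}
$$

## 3. The response to a constant input

In this section, $\Gamma$ has subadditive MAFs, $\theta\ge1$ and $T=\theta\Gamma$. We show that a larger margin makes a constant input accumulate more slowly. Fix $b>0$ and consider the monotone operators
$$
F_q(s)=\frac1q\big(T(s)+\theta b\mathbf 1\big),\qquad q>0.
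$$
In particular, $F_\theta=\Gamma+b$. The following lemma separates the effect of the initial state from that of the input, at the cost of one unit of margin. It is an operator form of the weak triangle inequality familiar from [2].

**Lemma 3.1.** *For all $q>1$, $k\ge0$ and $s\in\ell_\infty^+$,*
$$
F_q^k(s)\le T^k(s)\oplus F_{q-1}^k(0).
$$

*Proof.* By (2.1), all $y,z\in\ell_\infty^+$ satisfy
$$
F_q(y\oplus z)\le\frac1qT(y)+\frac{q-1}{q}F_{q-1}(z)\le T(y)\oplus F_{q-1}(z).
$$
The claim follows by induction on $k$. ∎

Applying the lemma repeatedly yields the central estimate.

**Proposition 3.2.** *Let $m\in\mathbb N$ and let $T$ satisfy (2.3). Assume either that $\theta>m$, or that $\theta=m$ and $\Gamma$ is globally Lipschitz. Then there is $C\in\mathbb N$ such that*
$$
\|(\Gamma+b)^k(s)\|\le\max\Big\{2\|T^k(s)\|,\ \psi^{C\lceil k^{1/m}\rceil}(b)\Big\}\tag{3.1}
$$
*for all $s\in\ell_\infty^+$, $b>0$ and $k\ge1$. The constant depends only on $\theta,m,p$ and, in the second case, the Lipschitz constant.*

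*Proof.* Put $g_q(k)=\|F_q^k(0)\|$, which is nondecreasing in $k$. For $q>1$, Lemma 3.1 with initial state $F_q^k(0)$ and (2.3) give
$$
g_q(k+n)\le\max\{\psi^p(g_q(k)),\,g_{q-1}(n)\}.
$$
Since $g_q(0)=0$, induction on $N$ yields
$$
g_q(Nn)\le\psi^{pN}(g_{q-1}(n))\qquad(q>1).\tag{3.2}
$$

*Case $\theta>m$.* Let $\eta=\theta-m$ and $c=p+\lceil\log_2((1+\theta)/\eta)\rceil$. If $r\ge b$ and $g_\eta(k)\le r$, then
$$
g_\eta(k+1)\le\frac{\psi^p(r)+\theta b}{\eta}\le\psi^c(r).
$$
Thus $g_\eta(N)\le\psi^{cN}(b)$. Using (3.2) for $q=\eta+1,\dots,\eta+m-1$, we obtain
$$
g_{\theta-1}(N^m)\le\psi^{CN}(b)\quad\text{for all }N\in\mathbb N,\tag{3.3}
$$
with $C=c+(m-1)p$. Now (3.1) follows from Lemma 3.1 with $q=\theta$ and from (3.3) with $N=\lceil k^{1/m}\rceil$.

*Case $\theta=m$.* Let $\Lambda\ge1$ be a Lipschitz constant of $T$. Then $\|F_1^n(s)-T^n(s)\|\le n\Lambda^{n-1}\theta b$. With $c=\lceil\log_2(2\theta\Lambda)\rceil$, this implies
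$$
\|F_1^n(s)\|\le\max\{2\|T^n(s)\|,\,\psi^{cn}(b)\}.
$$
For $m=1$, this is (3.1). For $m\ge2$, it gives
$$
g_1(k+n)\le\max\{\psi^{p+1}(g_1(k)),\psi^{cn}(b)\},
$$
and hence $g_1(N^2)\le\psi^{(p+1+c)N}(b)$. Using (3.2) for $q=2,\dots,m-1$, we arrive at (3.3) with $C=c+1+(m-1)p$ and conclude as before. ∎

## 4. Construction of a path of strict decay

In this section, we derive the positive half of the main result. The next lemma adapts the interpolation along trajectories used in [1, 8, 3]. Taking infima allows us to join different trajectories without compactness.

**Lemma 4.1.** *Suppose that for each $j\in\mathbb Z$ there are $n_j\in\mathbb N$ and $b_j>0$ with*
$$
(\Gamma+b_j)^{n_j}(2^j\mathbf 1)\le2^{j-1}\mathbf 1,
$$
*and that $b_j\to\infty$ as $j\to\infty$. Then $\Gamma$ has a path of strict decay and the MBI property.*

*Proof.* Replacing $b_j$ by $\inf_{j'\ge j}b_{j'}>0$, we may assume that $(b_j)$ is nondecreasing. Let block $j$ be the list of vectors $(\Gamma+b_j)^k(2^j\mathbf 1)$, $k=0,\dots,n_j-1$. Concatenate the blocks in order of decreasing $j$. Number the resulting list as $(x^l)_{l\in\mathbb Z}$, so that $x^{l-1}$ comes directly after $x^l$.

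Put $\beta_l=b_j$ if $l$ belongs to block $j$. Then $(\beta_l)$ is nondecreasing and unbounded, and
$$
\Gamma(x^l)+\beta_l\mathbf 1\le x^{l-1}\quad\text{for all }l.
$$
The componentwise infima $y^l=\inf_{l'\ge l}x^{l'}$ therefore satisfy
$$
\Gamma(y^l)+\beta_l\mathbf 1\le y^{l-1}\le y^l.
$$
Moreover, $y^l\le2^j\mathbf 1$ for $l$ in block $j$, so $\|y^l\|\to0$ as $l\to-\infty$.

The numbers $\varepsilon_l=\beta_l/(1+2^{-l})$ increase strictly from $0$ to $\infty$. Define $\sigma(0)=0$ and
$$
\sigma(2^l)=\Gamma(y^{l+1})+\varepsilon_l\mathbf 1,
$$
and interpolate linearly between consecutive powers of $2$. Then
$$
\varepsilon_l\mathbf 1\le\sigma(2^l)\le y^l,\qquad
\sigma(2^{l+1})-\sigma(2^l)\ge(\varepsilon_{l+1}-\varepsilon_l)\mathbf 1.
$$
Hence $\sigma$ is norm-continuous and satisfies (P3). Property (P2) holds with $\sigma_{\max}(r)=\|\sigma(r)\|$ and with $\sigma_{\min}$ the linear interpolant of $\sigma_{\min}(2^l)=\varepsilon_l$.

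On each compact interval in $(0,\infty)$, the slopes of all $\sigma_i$ lie between two positive constants. Since $\sigma_i^{-1}([r_1,r_2])\subset[\sigma_{\max}^{-1}(r_1),\sigma_{\min}^{-1}(r_2)]$, this proves (P4).

For $r\in[2^l,2^{l+1}]$ we have $\sigma(r)\le y^{l+1}$, and so
$$
\Gamma(\sigma(r))\le\sigma(2^l)-\varepsilon_l\mathbf 1\le\sigma(r)-\sigma_{\min}(r/2)\mathbf 1.\tag{4.1}
$$
As $\|\Gamma(\sigma(r))\|\le\sigma_{\max}(r)$, property (P1) holds with $\rho=\sigma_{\min}\circ(\tfrac12\sigma_{\max}^{-1})$.

Finally, let $0\ne s\le\Gamma(s)+b\mathbf 1$, and let $r>0$ be minimal with $s\le\sigma(r)$. By (4.1),
$$
s\le\sigma(r)-(\sigma_{\min}(r/2)-b)\mathbf 1.
$$
Minimality of $r$ and continuity of $\sigma$ force $\sigma_{\min}(r/2)\le b$. Thus $\|s\|\le\sigma_{\max}(2\sigma_{\min}^{-1}(b))$. ∎

**Theorem 4.2.** *Let $\Gamma$ have subadditive MAFs and let $m\in\mathbb N$. Assume that:*

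1. *Either $\theta>m$, or $\theta=m$ and $\Gamma$ is globally Lipschitz.*
2. *The operator $T=\theta\Gamma$ is UGAS with $\psi$-bounded overshoot.*
3. *$\tau_T(R)=o(L_\psi(R)^m)$ as $R\to\infty$.*

*Then $\Gamma$ has a path of strict decay and the MBI property.*

*Proof.* With $C$ from Proposition 3.2, put
$$
n(R)=\tau_T(R)+\tau_T(R/2),\qquad N(R)=C\lceil n(R)^{1/m}\rceil,\qquad b(R)=\psi^{-N(R)}(R/2).
$$
Since $\|T^{n(R)}(R\mathbf 1)\|\le R/4$, estimate (3.1) gives
$$
(\Gamma+b(R))^{n(R)}(R\mathbf 1)\le\tfrac R2\mathbf 1.
$$
For $R\ge1$, we have $R/2\ge\psi^{-1}(R)\ge\psi^{L_\psi(R)-2}(1)$. By assumption, $N(R)=o(L_\psi(R))$. Hence
$$
b(R)\ge\psi^{L_\psi(R)-2-N(R)}(1)\to\infty,
$$
and Lemma 4.1 applies with $R=2^j$. ∎

In the exponentially stable case, nonlinear margins can be treated as well. The next result removes the degree bound from [5, Prop. 4.9] and adds a path to its conclusion.

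**Proposition 4.3.** *Let $\Gamma$ have subadditive MAFs, and let $\omega$ and $\mathrm{id}-\omega$ belong to $\mathcal K_\infty$. If $\Gamma_\omega=\omega^{-1}\circ\Gamma$ is UGES, then $\Gamma$ has a path of strict decay and the MBI property.*

*Proof.* Let $\|\Gamma_\omega^k(s)\|\le M\lambda^k\|s\|$ with $\lambda<1$, and put $\xi=(\mathrm{id}-\omega)^{-1}\circ((M+1)\mathrm{id})\ge\mathrm{id}$. For $r\ge b$, inequality (2.1) gives
$$
\Gamma(y\oplus r\mathbf 1)+b\mathbf 1\le\omega(\Gamma_\omega(y))+(\mathrm{id}-\omega)(\xi(r))\mathbf 1\le\Gamma_\omega(y)\oplus\xi(r)\mathbf 1.
$$
By induction, $(\Gamma+b)^k(s)\le\Gamma_\omega^k(s)\oplus\xi^k(b)\mathbf 1$. Choose $n$ with $M\lambda^n\le1/2$ and apply Lemma 4.1 with $n_j=n$ and $b_j=\xi^{-n}(2^{j-1})$. ∎

## 5. Networks with critical halving time

In this section, we show that Theorem 4.2 is sharp. The examples consist of gates with $m+1$ input ports of equal weight. Under $\Gamma$, a gate switches on if all its inputs and a common source are on. Under $\theta\Gamma$ with $\theta\le m+1$, one active port is not enough once the source is off. We arrange the gates so that a persistent input switches all of them on, whereas activity caused by an initial state dies out quickly.

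### 5.1. A family of circuits

A *$q$-circuit* is a countable set of nodes, consisting of a *source* $o$ and of *gates*, with the following structure:

- Each gate has $q+1$ ports. Each port is connected to a node, called an *input* of the gate. Different ports may be connected to the same node.
- Each node has a finite *depth*, where $d(o)=0$ and $d(i)$ is one more than the largest depth of an input of $i$.
- Each node has a *height* $h(i)\in\mathbb Z_+$, where $h(o)=0$ and $h(i)\le h(j)+1$ for every input $j$ of $i$.

The *ancestors* of a gate are its inputs, their inputs, and so on. They form a finite set.

For $H\in\mathbb Z_+$, an *$H$-run* is a sequence $(A_t)_{t\ge0}$ of sets of nodes such that every $i\in A_t$ satisfies at least one of the following conditions:

- (R1) $h(i)\le H$ and $t\le H$.
- (R2) $t\ge1$, and $i$ is a gate with at least two ports connected to nodes in $A_{t-1}$.

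We call the nodes in $A_t$ *active* at time $t$.

**Lemma 5.1.** *For every $q\ge0$, there are a $q$-circuit, nodes $z_0=o,z_1,z_2,\dots$ and a constant $C_q\in\mathbb N$ with these properties:*

1. *$h(z_k)=k$, all ancestors of $z_k$ have height at most $k$, and $d(z_k)\le C_q(k+1)^{q+1}$.*
2. *In every $H$-run, all active nodes have height at most $H+1$, and $A_t=\emptyset$ for $t\ge H+C_q(H+1)^q$.*

*Proof.* For $q=0$, take the chain $z_0\to z_1\to\cdots$ with $h(z_k)=k$. Condition (R2) never holds, so $C_0=1$ works.

Let $q\ge1$, and mark the objects of the $(q-1)$-circuit by primes. Put
$$
D_k=d'(z_k'),\qquad n_k=D_k+k+1\le(C_{q-1}+1)(k+1)^q.
$$
The new circuit consists of the source $z_0=o$ and of disjoint blocks indexed by $k\ge0$. Block $k$ has three parts.

- *A copy $G_k$ of $z_k'$ and its ancestors, without the source.* Each copied gate keeps its height and its $q$ old connections, with $o$ in the role of $o'$. Its new port is connected to $z_k$. Let $y_k^0$ be the copy of $z_k'$. For $k=0$, the set $G_0$ is empty and $y_0^0=o$.
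- *A delay line $y_k^1,\dots,y_k^{qn_k}$ of gates of height $k$.* All ports of $y_k^l$ are connected to $y_k^{l-1}$.
- *The gate $z_{k+1}$, of height $k+1$.* Its ports are connected to $y_k^0,y_k^{n_k},\dots,y_k^{qn_k}$.

All gates in $G_k$ have height at most $k=h(z_k)$, so the height conditions hold. Furthermore,
$$
d(z_{k+1})\le d(z_k)+D_k+qn_k+1\le d(z_k)+(q+1)n_k.
$$
This proves property 1 for large $C_q$. Now fix an $H$-run.

*Step 1: every block switches off.* A gate of $G_k$ that is active at a time $t>H$ has an active input on one of its old ports at time $t-1$. The source is inactive for $t>H$. By induction on $d'$, the copy of a node $i'$ is inactive for $t>H+d'(i')$. Following the delay line, we see that all of block $k$ is inactive for
$$
t>H+(q+1)n_k.\tag{5.1}
$$

*Step 2: $z_{k+1}$ is never active if $k>H$.* Condition (R1) does not apply to the delay line of such a block. Hence $y_k^l\in A_t$ implies $t\ge l$ and $y_k^0\in A_{t-l}$. By Step 1,
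$$
l\le t\le l+H+D_k<l+n_k.
$$
These time windows are disjoint for $l=0,n_k,\dots,qn_k$. No two ports of $z_{k+1}$ are ever active together, and (R1) does not apply to $z_{k+1}$ either.

*Step 3: conclusion.* Let $k\ge H+2$. By Step 2, $z_k$ is never active. The restriction of the run to $G_k\cup\{o\}$ is therefore an $H$-run of the $(q-1)$-circuit. Its active nodes have height at most $H+1$, and none remain for $t\ge H+C_{q-1}(H+1)^{q-1}$. In particular, $y_k^0$ is never active, and neither are the delay line and $z_{k+1}$.

In the blocks $k\le H+1$, every gate has height at most $H+1$, except for $z_{H+2}$, which is never active. By (5.1), these blocks are inactive for
$$
t>H+(q+1)(C_{q-1}+1)(H+2)^q.
$$
This proves property 2 for large $C_q$. ∎

### 5.2. From circuits to gain operators

**Theorem 5.2.** *Let $m\in\mathbb Z_+$, $1\le\theta\le m+1$ and $K=m+2$, and let $\psi$ be a scale function. There is a sum-type gain operator $\Gamma$ on an acyclic graph with the following properties, where $p$ and $C$ depend only on $m$.*

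1. *$\#I_i\le K$ for all $i$. The nonzero gains belong to $\mathcal K_\infty$ and have a common Lipschitz constant on each bounded interval. If $\theta<m+1$ and $\psi$ is linear, they have a common global Lipschitz constant.*
2. *The operator $T=\theta\Gamma$ satisfies (2.3), and $\tau_T(R)\le C\,L_\psi(R)^m$ for all $R>0$. In particular, $T$ is UGAS. If $m=0$, then $\|\Gamma^3(s)\|\le\|s\|/2$ for all $s$.*
3. *$\Gamma$ has no point of decay above $K\mathbf 1$. Hence it has neither a path of strict decay nor the $\oplus$-MBI property.*
4. *Some network of scalar systems with gain operator $\Gamma$ is not ISS.*

*Proof.* We use the nodes of the $m$-circuit from Lemma 5.1 as index set. Put $\kappa=\theta/(m+1)$ and assign to each node a level and a threshold,
$$
a_i=\psi^{h(i)}(K),\qquad c_i=\kappa(a_i-1)+\tfrac12.
$$
Then $\max\{\tfrac32,a_i/K\}\le c_i\le a_i-\tfrac12$, and $a_i\le\psi(a_j)$ for every input $j$ of $i$.

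Let $\chi_j$ be $0$ on $[0,c_j]$, equal to $1$ on $[a_j-\frac14,\infty)$, and affine in between. Choose a $1$-Lipschitz function $\zeta\in\mathcal K_\infty$ with $\zeta\le\psi^{-6}$, for instance $\zeta(r)=\min_{0\le r'\le r}(\psi^{-6}(r')+r-r')$. The functions
$$
\lambda_j(r)=\frac1{\theta K}\Big(\frac{r}{4(1+r)}+\zeta\big((r-Ka_j)^+\big)\Big)
$$
serve only to make the gains strictly increasing and unbounded.

Set $\Gamma_o=0$. For a gate $i$ with ports connected to $j_0,\dots,j_m$, let $I_i=\{j_0,\dots,j_m,o\}$ and
$$
\Gamma_i(s)=\frac{a_i-1}{m+1}\sum_{l=0}^m\chi_{j_l}(s_{j_l})+\chi_o(s_o)+\sum_{j\in I_i}\lambda_j(s_j).\tag{5.2}
$$

*Property 1.* The gain $\gamma_{ij}$, $j\in I_i$, is $\lambda_j$ plus a multiple of $\chi_j$. The functions $\lambda_j$ and $\chi_o$ have a common Lipschitz constant. If $j$ is an input of $i$, the multiple of $\chi_j$ has slope at most
$$
\frac{\psi(a_j)}{(1-\kappa)(a_j-1)+1/4}.
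$$
It vanishes on $[0,R]$ unless $a_j<KR$, in which case this bound is at most $4\psi(KR)$. If $\kappa<1$ and $\psi$ is linear, the bound is at most $2\psi(1)/(1-\kappa)$. Since $\#I_i\le K$, the operator $\Gamma$ is well-defined and Lipschitz on bounded sets, and globally Lipschitz in the latter case.

*Property 2.* If $\|s\|\le1$, then $\|T(s)\|\le\|s\|/4$, which gives all the claims in this range. So let $R=\|s\|\ge1$, $J=L_\psi(R)$ and $x(t)=T^t(s)$. Note that $x_o(t)=0$ for $t\ge1$.

Say that node $j$ is *on* at time $t$ if $x_j(t)>c_j$. For a gate $i$, let $N_i(t)$ be the number of its ports connected to nodes that are on, and put
$$
e_i(t)=\max_{j\in I_i}(x_j(t)-Ka_j)^+.
$$
By (5.2),
$$
x_i(t+1)\le\kappa(a_i-1)N_i(t)+\theta\chi_o(x_o(t))+\tfrac14+\zeta(e_i(t)).\tag{5.3}
$$
The first three terms add up to at most $(K-1)a_i+\frac14\le Ka_i$. By induction, $e_i(t)\le\zeta^t(R)$ for all $i$ and $t$. The last term in (5.3) is thus always at most $\zeta(R)$, and it is at most $\frac14$ for $t\ge J$.

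Suppose that $e_i(t)>0$ for some $t\ge1$. Then some input $j\ne o$ of $i$ satisfies
$$
Ka_j<x_j(t)\le(K-1)a_j+\tfrac14+\zeta(R).
$$
This implies $a_j<2\zeta(R)\le\psi^{-5}(R)$, and so $a_i<\psi^{-4}(R)$. We conclude that, for $t\ge1$,
$$
x_i(t+1)\le\kappa(a_i-1)N_i(t)+\tfrac12\qquad\text{if }t\ge J\text{ or }a_i\ge\psi^{-4}(R).\tag{5.4}
$$
Whenever (5.4) applies, gate $i$ can be on at time $t+1$ only if $N_i(t)\ge2$.

Let $\nu=\lceil\log_2K\rceil$ and $H=J+2\nu$. Since $c_j\ge a_j/K\ge\psi^{h(j)-\nu}(1)$, the nodes that are on at time $0$ have height less than $J+\nu$. If a gate $i$ is on at time $1$, then either $N_i(0)>0$, or (5.3) gives
$$
c_i<\theta+\tfrac14+\zeta(R)\le KR\le\psi^{J+\nu}(1).
$$
In both cases, $h(i)\le H$. For $t\ge1$, estimate (5.4) applies whenever $h(i)>H$ or $t>H$. Hence the sets
$$
A_t=\{i: i\text{ is on at time }t+1\}
$$
form an $H$-run.

By Lemma 5.1, $N_i(t)>0$ is possible only if $h(i)\le H+2$. Therefore (5.3) yields
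$$
\|x(t)\|\le K\psi^{H+2}(K)+R\le\psi^{J+4\nu+3}(1)\le\psi^{4\nu+4}(R),
$$
which is (2.3) with $p=4\nu+4$.

By the same lemma, no node is on at time $t_1=H+C_m(H+1)^m+1$. Then (5.4) gives $\|x(t_1+1)\|\le\frac12\le R/2$. For $m\ge1$, this proves $\tau_T(R)\le CJ^m$.

For $m=0$, we have $T=\Gamma$ and $N_i\le1$. By (5.4), a gate that is on at time $2$ has level less than $\psi^{-4}(R)$. Now (5.3) gives
$$
\|x(3)\|\le\psi^{-3}(R)+\tfrac14+\psi^{-6}(R)\le R/2.
$$

*Property 3.* Suppose that $\Gamma(s)\le s$ and $s_o\ge K=a_o$. By (5.2) and induction on the depth,
$$
s_i\ge a_i\quad\text{for all }i.\tag{5.5}
$$
Since $a_{z_k}=\psi^k(K)\to\infty$, this is impossible in $\ell_\infty^+$.

*Property 4.* Let $\alpha(r)=\frac18\min\{r,1\}$, so that $\mathrm{id}-\alpha\in\mathcal K_\infty$. Consider
$$
\dot x_o=-x_o+u_o,\qquad\dot x_i=-x_i+(\mathrm{id}-\alpha)\big(\Gamma_i([|x_j|]_j)\big)\quad(i\ne o).
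$$
The right-hand side is Lipschitz on bounded subsets of $\ell_\infty$, so the network is well-posed. Implication (2.2) holds with $V_i=|x_i|$ and $\gamma=2\,\mathrm{id}$.

Take $x(0)=0$ and $u_o\equiv K$. If the network were ISS, this solution would be global and bounded. We have $x_o(t)\to a_o$. If all $j\in I_i$ eventually satisfy $x_j\ge a_j-\frac14$, then eventually $\dot x_i\ge-x_i+a_i-\frac18$, and so eventually $x_i\ge a_i-\frac14$. By induction on the depth, the last inequality holds eventually for each node. The solution is thus unbounded, a contradiction. ∎

### 5.3. The critical exponent

We can now state the main result.

**Theorem 5.3.** *Let $\theta>1$, $m=\lceil\theta\rceil-1$, and let $\psi$ be a scale function. Consider the gain operators $\Gamma$ with subadditive MAFs for which $\theta\Gamma$ is UGAS with $\psi$-bounded overshoot, and put*
$$
\delta(\Gamma)=\limsup_{R\to\infty}\frac{\tau_{\theta\Gamma}(R)}{L_\psi(R)^m}.
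$$

1. *If $\delta(\Gamma)=0$, then $\Gamma$ has a path of strict decay and the MBI property. Every network with gain operator $\Gamma$ is ISS.*
2. *For each $\varepsilon>0$, the class contains a sum-type operator with $\#I_i\le m+2$ and $\delta(\Gamma)\le\varepsilon$ that has neither property and is the gain operator of a network that is not ISS.*

*For globally Lipschitz operators and $\psi=2\,\mathrm{id}$, both statements hold for every $\theta\ge1$ with $m=\lfloor\theta\rfloor$.*

*Proof.* In both settings, statement 1 follows from Theorem 4.2 and [5, Thm. 2.8]. For statement 2, apply Theorem 5.2 with the scale function $\psi^N$. The resulting overshoot is $\psi$-bounded, and $L_{\psi^N}=\lceil L_\psi/N\rceil$. Hence $\delta(\Gamma)\le C/N^m$, with $C$ independent of $N$. If $m=\lfloor\theta\rfloor$ and $\psi$ is linear, then $\theta<m+1$, so the example is globally Lipschitz. ∎

The same exponent governs the quantitative behavior of exponentially stable operators, already for finite networks.

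**Corollary 5.4.** *Let $\theta>1$ and $m=\lceil\theta\rceil-1$. For $M\ge2$ and $n\in\mathbb N$, let $\mathcal G(M,n)$ be the class of gain operators with subadditive MAFs such that*
$$
\|(\theta\Gamma)^k(s)\|\le M\,2^{-k/n}\|s\|\quad\text{for all }s,k.
$$

1. *There is $C=C(\theta,M)$ such that, for $\Gamma\in\mathcal G(M,n)$, the inequality $s\le\Gamma(s)+b\mathbf 1$ implies $\|s\|\le\exp(Cn^{1/m})\,b$. In particular, $\|\sigma_*(r)\|\le\exp(Cn^{1/m})\,r$.*
2. *There are $M_0$ and $c>0$, depending only on $\theta$, such that for all large $n$ the class $\mathcal G(M_0,n)$ contains a finite sum-type operator with $\|\sigma_*(r)\|\ge\exp(cn^{1/m})\,r$ at $r=m+2$.*

*Proof.* For statement 1, we may assume $b>0$. The hypothesis gives $s\le(\Gamma+b)^k(s)$ for all $k$. Apply (3.1) with $\psi=2\,\mathrm{id}$ and $k=n\lceil\log_2(4M)\rceil$. The first term in the maximum is at most $\|s\|/2$, and the bound follows. It applies to each $s=\hat\Gamma^l(r\mathbf 1)$ with $b=r$, because these vectors satisfy $s\le r\mathbf 1\oplus\Gamma(s)$ [5, Prop. 3.1].

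For statement 2, take the operator of Theorem 5.2 with $\psi=2\,\mathrm{id}$ and restrict it to $z_k$ and its ancestors. This finite set contains $I_i$ along with each of its elements $i$. The restriction therefore inherits the overshoot constant $2^p$ and the bound on the halving time.

All its levels are at most $2^kK$. By (5.3), its halving time is $1$ for $R\ge2^{k+2}K^2$. Thus its halving time is at most $C'(k+1)^m$ for all $R$, with $C'$ depending only on $m$. Let $k$ be maximal with $C'(k+1)^m\le n$. By (2.4), the restriction belongs to $\mathcal G(2^{p+1},n)$. The argument for (5.5) gives $\|\sigma_*(K)\|\ge2^kK$. ∎

Finally, the case $m=0$ shows that two hypotheses in [5] cannot be weakened. Besides Proposition 4.9 of that paper, this concerns Proposition 3.13. The latter derives the $\oplus$-MBI property of a sum-type operator from the MBI property of $\Gamma^2$, assuming bounded in-degree and a common $\mathcal K_\infty$-bound on the gains.

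**Corollary 5.5.** *There is a sum-type operator $\Gamma$, with $\#I_i\le2$ and a common linear bound on its gains, such that $\Gamma$ is UGES and $\Gamma^3$ has the MBI property, but $\Gamma$ lacks the $\oplus$-MBI property.*

*Proof.* Use Theorem 5.2 with $m=0$, $\theta=1$ and $\psi=2\,\mathrm{id}$. The gains are bounded by $2^p\,\mathrm{id}$, and UGES follows from (2.4). If $s\le\Gamma^3(s)+b\mathbf 1$, then $\|s\|\le2b$. ∎

**Remark 5.6.** Thus $\Gamma^2$ cannot be replaced by $\Gamma^3$ in [5, Prop. 3.13]. Nor can the enlargement in [5, Prop. 4.9] be omitted, as proposed in [5, Rem. 4.10]. For globally Lipschitz operators, that proposal is correct by Theorem 4.2 with $\theta=m=1$. Related results for uniformly continuous operators are given in [3, Sec. 5.1].

## Conclusions

For subadditive aggregation and a constant margin $\theta>1$, we have found the halving time at which stability of $\theta\Gamma$ ceases to guarantee ISS. It is the $(\lceil\theta\rceil-1)$-th power of the logarithm associated with the overshoot bound. Each unit of margin permits one more application of Lemma 3.1 in the positive result, and it requires one more layer of the recursion in Lemma 5.1 in the examples.

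Our examples have bounded in-degree but unbounded out-degree, and we have not determined the threshold when both degrees are bounded. Nonlinear margins have been treated only in the exponentially stable case.

## References

[1] S. N. Dashkovskiy, B. S. Rüffer, and F. R. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. *SIAM Journal on Control and Optimization*, 48(6):4089–4118, 2010.

[2] Z.-P. Jiang, A. R. Teel, and L. Praly. Small-gain theorem for ISS systems and applications. *Mathematics of Control, Signals, and Systems*, 7(2):95–120, 1994.

[3] C. Kawan. The small-gain condition for infinite networks modeled on $\ell^\infty$-spaces. arXiv:2503.03925, 2025.

[4] C. Kawan, A. Mironchenko, and M. Zamani. A Lyapunov-based ISS small-gain theorem for infinite networks of nonlinear systems. arXiv:2103.07439, 2021.

[5] C. Kawan and M. Zamani. A small-gain theory for infinite networks via infinite-dimensional gain operators. arXiv:2112.05809, 2021.

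[6] A. Mironchenko, C. Kawan, and J. Glück. Nonlinear small-gain theorems for input-to-state stability of infinite interconnections. *Mathematics of Control, Signals, and Systems*, 33(4):573–615, 2021.

[7] A. Mironchenko, N. Noroozi, C. Kawan, and M. Zamani. ISS small-gain criteria for infinite networks with linear gain functions. *Systems & Control Letters*, 157, 2021.

[8] B. S. Rüffer. Monotone inequalities, dynamical systems, and paths in the positive orthant of Euclidean $n$-space. *Positivity*, 14(2):257–283, 2010.
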